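# On whitenings of uncolorable random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extremal directional whitening is an exact, contradiction-free solution of the zero temperature local equilibrium equations for $q$-coloring. We ask when non-trivial solutions cease to exist on a random graph with $N$ nodes, if they are not required to come from a coloring. Let $q\ge3$. For every sufficiently large fixed average degree $d$ there are, with high probability, $\exp\{N(q/2-1+o_d(1))\,d^{-q/(q-2)}\}$ solutions, although the graph is uncolorable. In the range $N^{(q-2)/(2q-2)}\ll d\ll N^{(q-2)/(q-1)}$ we prove that non-trivial solutions disappear at the sharp threshold $d=\big(4(q-2)N/((q-1)\ln N)\big)^{1-2/q}$.

## 1 Introduction

The cavity method describes the clusters of colorings of a random graph by solutions of local equilibrium equations. Parisi [1] showed that whitening a legal coloring produces such a solution, and asked whether there are solutions that no coloring produces. He also reported, following [2], that whitenings disappear at the colorability threshold $\alpha_c$. For the whitenings of legal colorings this holds by definition. The equations, however, make sense on any graph. At which density do *they* lose their non-trivial solutions?

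In K-satisfiability these solutions are called covers [3, 4]. Non-trivial ones have been obtained in the satisfiable or colorable phase [5, 6], and counting them determines the satisfiability threshold [7, 8]. Atypical whitenings of legal configurations are studied in [13]. The known non-existence results at high density concern covers that extend to a legal configuration or have few white nodes [9, 10]. The remaining "false" covers were found to be rare in small 3-SAT instances [11] and have been expected to be negligible [12]. We know of no earlier determination of their number in the uncolorable phase, or of the point where they disappear.

We show that for each $q\ge3$ there are exponentially many solutions at every sufficiently large fixed degree, and we find their complexity to leading order in the degree. We then locate their disappearance, within a polynomial range of degrees. For three colors it takes place at average degree $(2N/\ln N)^{1/3}$.

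The mechanism is the following. If each color occupies a small fraction $\eta$ of the nodes, a node is forced to a given color with probability about $(d\eta)^{q-1}$. The equation $\eta=(d\eta)^{q-1}$ has a positive root, on the critical scale of bootstrap percolation [14]. This root is unstable under iteration, so a single wrong message may start an avalanche. For this reason we cannot build a quasi-solution and repair it, and we must produce exact solutions directly.

Moments of the number of fixed points of sparse *directed* networks are computed in [15]. We borrow the idea of prescribing the marginals on each type of link from [16, 7], and small subgraph conditioning from [17, 18].

## 2 Whitening without a coloring

### 2.1 The equations

Let $A(i)$ be the set of neighbors of $i$. A message $w(i|k)\in\{0,1,\dots,q\}$ goes from $i$ to each $k\in A(i)$, and $0$ means white. We use the equations of [1] in their standard warning propagation form. A *solution* is a family of messages such that:

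- no node receives all $q$ colors;
- $w(i|k)=c$ if the colors among the $w(j|i)$, $j\in A(i)\setminus\{k\}$, are exactly the $q-1$ colors other than $c$, and $w(i|k)=0$ if there are fewer.

The all-white solution is called trivial. A node that receives $q-1$ colors is given the missing one, and all other nodes are white. This partial coloring $\sigma$ is the *trace* of the solution, and $S$ denotes its set of colored nodes. A *Kempe component* is a component of the subgraph spanned by two color classes.

A colored node $i$ sends its color to $k$ whenever $w(k|i)=0$. Hence adjacent colored nodes have different colors, and every link between them carries a non-white message. It also follows that a white node has neighbors of at most $q-2$ colors.

Inside a Kempe component, a message is non-white exactly when one of its non-backtracking predecessors is. So every Kempe component contains a cycle, and the messages on its hanging trees are determined. The non-backtracking walk on its 2-core is irreducible unless the 2-core is a cycle. Thus a trace leaves at most three choices of messages per Kempe component.

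A solution is *thin* if every colored node receives exactly $q-1$ non-white messages. We call the links that carry them the *pointers* of the node. Equivalently, a thin solution consists of a trace and pointers such that:

- each colored node has one pointer into each other color class;
- each link inside $S$ is a pointer of exactly one of its ends;
- each white node has neighbors of at most $q-2$ colors.

Its Kempe components are unicyclic. If there are $K$ of them, exactly $2^K$ thin solutions have the same trace.

### 2.2 The results

Let $d$ be the average degree, and put
$$r=q-1,\quad p=\frac dN,\quad \lambda=d^{-1/(q-2)},\quad \eta=\frac\lambda d=\lambda^r,\quad s=\eta N,\quad \Sigma_0=\Big(\frac q2-1\Big)\lambda^q .$$
Then $ps=\lambda\ge1/d$ and $N\lambda^q=\lambda s$. We write "whp" for "with probability tending to one as $N\to\infty$".

**Theorem (A).** *For every $q\ge3$ and $\epsilon>0$ there is $d_0$ such that the following holds for each fixed $d=2\alpha\ge d_0$. On the uniform random graph with $N$ nodes and $\lfloor\alpha N\rfloor$ links, whp*
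$$(1-\epsilon)\Sigma_0\le \frac1N\ln\#(\text{solutions})\le(1+\epsilon)\Sigma_0,$$
*and in every non-trivial solution each color class has between $(1-\epsilon)s$ and $(1+\epsilon)s$ nodes.*

For $d>2q\ln q$ the graph is whp uncolorable, so none of these solutions comes from a coloring.

**Theorem (B).** *Fix $q\ge3$ and $\epsilon>0$, let each link be present independently with probability $d/N$, and put*
$$d_*=\left(\frac{4(q-2)}{q-1}\,\frac N{\ln N}\right)^{1-2/q}.$$
*If $N^{(q-2)/(2q-2)}\ll d\le(1-\epsilon)d_*$, whp there is a non-trivial solution. If $(1+\epsilon)d_*\le d\ll N^{(q-2)/(q-1)}$, whp there is none.*

In Sections 3–5 each pair of nodes is joined by an independent Poisson($p$) number of links, and loops are ignored. Merging parallel links gives the model of (B), with $d$ changed by a factor $1+o(1)$. Conditioning on an event of probability $\Omega(N^{-1/2})$ gives the model of (A). Throughout, $d$ is large and $s\to\infty$. The positive constants $C,c$ do not depend on $d$ or $N$.

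## 3 Counting the solutions

### 3.1 Two colors

Take two sets of sizes $a,b\asymp s$, and let each node point to a uniform node of the other set. Let $K$ be the number of cycles and $L$ the number of cyclic nodes in the first set. By the matrix-tree theorem, the complete bipartite graph has $\ell(a+b-\ell)a^{b-\ell-1}b^{a-\ell-1}$ spanning forests with $\ell$ given roots on each side. This gives
$$\mathbb P(L\ge\ell)=\prod_{m<\ell}(1-m/a)(1-m/b).$$
In particular $\mathbb EL\le C\sqrt s$, $\mathbb P(L=\ell)\le C\ell/s$ and $\mathbb P(2\le L\le\sqrt s)\ge c$.

Given $L=\ell$, the cycles are those of a uniform permutation, so the mean of $2^{-K}$ is the coefficient of $x^\ell$ in $(1-x)^{-1/2}$. Forbidding cycles of length two multiplies this series by $e^{-x/2}$. Both coefficients have order $\ell^{-1/2}$ for $\ell\ge2$. Therefore
$$\mathbb E\,2^{-K}\asymp\mathbb E[2^{-K};\text{ no cycle of length two}]\asymp s^{-1/4}.\tag1$$
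Each node is cyclic with probability $O(s^{-1/2})$. So the upper bound in (1) remains true if cycles meeting a given set of at most $s^{1/4}$ nodes are not counted.

**Lemma 1.** *Consider the Poisson links between two sets of sizes $a,b\ge1$, and let $\Pi=(1-e^{-pb})^a(1-e^{-pa})^b$. The probability that every component contains a cycle is at most $e^{\sqrt p(a+b)}\Pi$. If $a,b\asymp s$, this bound may be multiplied by $C(s^{-1/4}+\lambda^2s)$.*

*Proof.* The excess of a component is its number of links minus its number of nodes. Let $\mathcal E$ be the event that all excesses are even, which excludes trees. Let $K$ be the number of components. Expand the product of $1+(-1)^{\text{excess}}$ over the components as a sum over unions $U$ of components. Since a Poisson($p$) variable $X$ has $\mathbb E(-1)^X=e^{-2p}$, we get
$$\mathbb E[2^K;\mathcal E]=\sum_U(-1)^{|U|}e^{-pb|U_1|-pa|U_2|}=\Pi,$$
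where $U_1,U_2$ are the two sides of $U$.

Every graph without tree components arises from a graph in $\mathcal E$ by adding at most one link inside each component. Adding a link multiplies the probability by at most $p$. A component with $n$ nodes thus contributes a factor at most $1+pn^2\le e^{\sqrt p\,n}$. The probability in question is at most $e^{\sqrt p(a+b)}\mathbb P(\mathcal E)$, and $\mathbb P(\mathcal E)\le\Pi$.

Now let $a,b\asymp s$. Counting pointers gives
$$\mathbb E[2^K;\text{ all components unicyclic}]=e^{-pab}(pb)^a(pa)^b=\Pi\,e^{-O(\lambda^2s)}.\tag2$$
By (1), the all-unicyclic part of $\mathcal E$ has probability at most $Cs^{-1/4}\Pi$. Subtracting (2) from $\Pi$ bounds the rest by $C\lambda^2s\,\Pi$. ∎

### 3.2 All colors

Let the color classes have sizes $s_1\ge\dots\ge s_q\ge1$, and let $s_0=N-|S|$. Whp no independent set exceeds $3N\ln d/d$, so we assume this bound on $s_1$. Put $y_c=1-e^{-ps_c}$ and $g_c=\prod_{b\ne c}y_b$, so that $g_1\le\dots\le g_q$. Let $f_0$ be the probability that a node outside $S$ has neighbors of at most $q-2$ colors. By Lemma 1, the expected number of traces with these sizes is at most $e^{q\sqrt p|S|}\Phi$, where
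$$\Phi=\frac{N!}{s_0!\cdots s_q!}\,f_0^{s_0}\prod_{c}g_c^{s_c}e^{-p\binom{s_c}2}.$$

We have $f_0\le1-g_q$ and $(eNg_c/s_c)^{s_c}\le(4q)^{s_c}e^{Ng_c/4q}$. Hence
$$e^{q\sqrt p|S|}\Phi\le C^{s_1}e^{-Ng_q/4}\min(1,Ng_1/s_1)^{s_1}.$$
Since $Ng_1/s_1\le(s_1/s)^{r-1}$, the terms with $s_1\le\sqrt s$ sum to $O(1/s)$. Each other term is at most $e^{-s_1}$ unless $s_1/C\le Ng_1\le Ng_q\le Cs_1$. In that case all the $y_c$ are comparable and $y_1^r\le C\ln d/d$. Then $y_c\asymp ps_c$, and $s_c\asymp s$ for all $c$.

Apart from a total of $O(1/s)$, we may therefore take $s_c=t_cs$ with $t$ in a compact subset of $(0,\infty)^q$. Put $f_c=g_ce^{-ps_c}$. Then $f_0+\dots+f_q=1-\prod y_c$, and $\Phi$ equals a multinomial probability, with parameters proportional to $f_0,\dots,f_q$, times
$$\Big(1-\prod y_c\Big)^Ne^{p\sum_c s_c(s_c+1)/2}=\exp\{N\Sigma_0+O(\lambda s|t-\mathbf 1|+\lambda^2s+1)\}.$$
The multinomial means are $s(\prod_{b\ne c}t_b+O(\lambda))$. The system $t_c=\prod_{b\ne c}t_b$ has the single positive root $t=\mathbf 1$. Its Jacobian there has the non-zero eigenvalues $2$ and $2-q$. Stirling's formula now gives
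$$\Phi\le Cs^{-q/2}\exp\{N\Sigma_0-cs|t-\mathbf 1|^2+C\lambda^2s\}.\tag3$$
It also gives $\Phi\ge cs^{-q/2}\exp\{N\Sigma_0-C\lambda^2s\}$ when $|t-\mathbf 1|\le s^{-1/2}$.

For fixed $d$ the graph whp has only $o(N)$ disjoint cycles, so each trace belongs to $e^{o(N)}$ solutions. Thus (3) and Markov's inequality prove **the upper bound and the statement on sizes in (A)**.

Put $\gamma=q(q-1)/8$. If $\lambda s=O(\ln N)$, the second part of Lemma 1 bounds the expected number of non-trivial traces by
$$C(s^{-1/4}+\lambda^2s)^{4\gamma}\exp\{N\Sigma_0+C\sqrt{\lambda s}\}+O(1/s).$$
This tends to zero if $\lambda s\le1$. Otherwise $s=N^{1/q}(\lambda s)^{r/q}\ge N^{1/q}$, and the prefactor is $O(N^{-\gamma/q})$. The degree $d_*$ is exactly the one at which $N\Sigma_0=(\gamma/q)\ln N$. This proves **the second half of (B)**.

Call a trace *balanced* if $|t_c-1|\le\epsilon_0$ for all $c$, where the small constant $\epsilon_0=\epsilon_0(q)$ is chosen below. By (2) and the two bounds on $\Phi$, the expected number of balanced thin solutions is
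$$T=\exp\{N\Sigma_0+O(\lambda^2s+1)\}.\tag4$$

## 4 Counting pairs of solutions

Consider two balanced thin solutions with traces $\sigma,\sigma'$. Put $I=S\cap S'$, $i=|I|$, $j=|S\setminus S'|$ and $j'=|S'\setminus S|$.

We compute expectations by planting the first solution. Its pointers are then independent and uniform, and there are no other links inside $S$. All other links are Poisson, conditioned on each node outside $S$ having neighbors of at most $q-2$ colors. When we sum over pointers of the second solution, each prescribed Poisson link gives a factor $p$ and leaves the law of the other Poisson links unchanged.

### 4.1 Small intersections

**Lemma 2.** *The expected number of pairs with $|I|=i$ is at most*
$$T^2e^{C\eta s}\,(C\eta s/i+Ci/s)^i,$$
*where the last factor is $1$ for $i=0$. For a suitable $C_1$, requiring more than $C_1\lambda s$ links between $S\setminus S'$ and $S'\setminus S$ multiplies the bound by $e^{-\lambda s}$.*

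*Proof.* Fix $\sigma'$, and compare its expected number of thin solutions with and without planting.

A second pointer inside $I$ must also be a first pointer, which costs at most $C/s$ instead of $p$. This gives a factor $(1+Ci/\lambda s)^{ri}$. Forbidding additional links only inside $S'\setminus S$ loses $e^{C\lambda i}$.

A node outside $S\cup S'$ violates the conditions of both traces with probability at most $C(\lambda^2+pi)^r$. Over all such nodes this gives a factor $e^{C\eta s+Ci}$. We drop the conditions on a node of $S\triangle S'$ imposed by the trace in which it is white. This loses $e^{C\eta s}$, and makes the number of links between $S\setminus S'$ and $S'\setminus S$ an independent Poisson variable of mean $O(\lambda s)$.

Finally, among the $\sigma'$ with given class sizes, the fraction with $|I|=i$ is at most $(C\eta s/i)^i$. Multiply these factors and use $\eta=\lambda^r$. ∎

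Fix $\rho>0$ with $C\rho\le1/10$, for the constant $C$ of Lemma 2.

### 4.2 Large intersections

Let $J$ be the set where $\sigma$ and $\sigma'$ differ, after the colors of $\sigma'$ have been permuted to make it smallest.

**Lemma 3.** *If $\epsilon_0$ is small and $d$ is large, then for every $n\ge0$ the expected number of pairs with $i\ge\rho s$ and $|J|\ge n$ is at most $N^CTe^{-cn}$.*

*Proof.* Fix the table $n_{ab}=\#\{v:\sigma(v)=a,\ \sigma'(v)=b\}$, and put $Z_{ab}=n_{ab}/s_a$ for $a\ge1$. The *pattern* of a node of $S$ is the list of values of $\sigma'$ at the ends of its $r$ first pointers. For a node of color $a$, let $P_a$ be the probability that these values are non-zero and distinct. Let $D_a$ be the probability that they are non-zero and not all distinct. Put $z_a=1-Z_{a0}$.

Write $P,D,z$ for the averages over $a$, and put $x=1-P$. Maclaurin's inequality gives
$$P+D\le z^r.\tag5$$
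We have $Z_{a0}\le qx$, and $\sum_bZ_{ab}Z_{a'b}\le qx$ for $a\ne a'$. For small $x$ the largest entries of the rows therefore lie in distinct non-zero columns, and all other entries are $O(x)$. Consequently, for any $x$,
$$|J|\le C(sx+|j'-j|).\tag6$$

*Nodes outside $S$.* Let $\Lambda$ be $Np^r$ times the number of $r$-sets of nodes that have $r$ distinct colors under $\sigma'$ but not under $\sigma$. Write $e_r$ for the elementary symmetric polynomial. By (6),
$$\begin{aligned}\Lambda&=Np^r\Big[e_r(s'_1,\dots,s'_q)-e_r(s_1,\dots,s_q)+\sum_a(1-P_a)\prod_{c\ne a}s_c\Big]\\&=qsx+r(j'-j)+O(\epsilon_0)(sx+|j'-j|).\end{aligned}$$
No node outside $S\cup S'$ may be joined to such an $r$-set, which gives a factor $e^{-(1-C\lambda)\Lambda}$. Each node of $S'\setminus S$ must point to one. Choosing these nodes, their colors and their pointers gives at most $\Lambda^{j'}/j'!\le k^{j'}e^{\Lambda/k}$, for any $k>0$.

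*Nodes of $S\setminus S'$.* Their patterns cannot consist of $r$ distinct colors. A node of color $a$ has weight $1-P_a$.

*Nodes of $I$.* Let $m_c$ count the entries $c$ in the pattern. A node with $\sigma'=b$ needs $m_b=0$. Its second pointer to a color $c\ne b$ is of one of three kinds:

- *aligned*: one of its own first pointers, with $m_c$ choices;
- *reversed*: a first pointer of another node;
- *fresh*: a link to $S'\setminus S$, with total weight at most $pj'$.

Fix the patterns and these choices. Suppose $R=\theta n_{ab}$ nodes of the class $(a,b)$ have a reversed pointer to color $c$. The non-aligned first pointers from $I\cap\{\sigma'=c\}$ into that class must hit these nodes bijectively. The probability of this is at most
$$R!/n_{ab}^R\le e\sqrt{R+1}\;\theta^Re^{-\theta n_{ab}}.\tag7$$
These events are independent for different $(a,b,c)$. We fix all the numbers $R$, at a polynomial cost. We then assign a factor $\theta$ to each reversed pointer and a factor $e^{-\theta}$ to each node of the class.

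The number of fresh pointers equals the number of zeros in the patterns of $I$, since both equal $ri$ minus the number of links inside $I$. We may thus weight each zero by $\sqrt\lambda$ and each fresh pointer by $1/\sqrt\lambda$. With $\zeta=pj'/\sqrt\lambda$, the pointer to color $c$ has total weight at most
$$(m_c+\theta+\zeta)e^{-\theta}\le e^\zeta\max(m_c,1/e).$$
A pattern without zeros and with $r-m$ distinct entries allows $m+1$ values of $b$. For each of them the product of the maxima is at most $(2/e)^m$. Summing over $b$ and over patterns, a node of color $a$ has weight at most
$$e^{r\zeta}\big(P_a+A_qD_a+C\sqrt\lambda\,(1-z)\big).$$
Here $A_3=4/e$, and $A_q=13/8\ge\max_m(m+1)(2/e)^m$ for $q\ge4$.

*Summation.* Divide the weights on $I$ by $u>0$ and those on $S\setminus S'$ by $k$, compensating by $u^ik^j$. Then sum freely over $\sigma'$ on $S$, and use $y\le e^{y-1}$ at each node. Suppose $\sqrt\lambda\le\epsilon_0$. Up to the polynomial factors above, the planted expectation is at most
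$$\exp\{qsF+(j'-j)(\ln k-r+r/k)+\mathcal R\},\tag8$$
where
$$F=z\ln u+2(1-z)\ln k+\frac{P+A_qD}u-1-\Big(1-\frac2k\Big)x .$$
For $u,k$ in a fixed compact subset of $(0,\infty)$ the error $\mathcal R$ is $O(\epsilon_0)s$. When $u=1$ it is $O(\epsilon_0)(sx+|j'-j|)$. The expected number of pairs is symmetric, so for each table we may choose which solution to plant.

*Choice of $u,k$ for the largest intersections.* Suppose $i/qs\ge0.82$ if $q=3$, or $i/qs\ge2/3$ if $q\ge4$. Arrange that $j'\ge j$. Take $u=1$, with $k=3.8$ or $k=5.4$ respectively. By (5),
$$F\le(1-z)\big[2\ln k-A_q(1+z+\dots+z^{r-1})\big]-(2-2/k-A_q)x .$$
The bracket is negative, $2-2/k>A_q$, and $\ln k<r-r/k$. For small $\epsilon_0$, (6) shows that (8) is at most $e^{-c|J|}$.

*Choice of $u,k$ otherwise.* Here it suffices to show $F\le-c$, and errors $O(\epsilon_0)$ may be ignored.

For $q=3$ let $z'_b$, $b\ge1$, be the column sums of $Z$, and arrange that $\sum z_b'^2\le\sum z_a^2$. Then
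$$D\le\tfrac19\sum z_b'^2\le\tfrac19\sum z_a^2=z^2-\tfrac23(P+D).$$
Together with (5), this places $(P,D)/z^2$ in the polygon with vertices $(0,0)$, $(1,0)$, $(2/3,1/3)$, $(0,3/5)$. In particular $P+A_3D\le1.16z^2$. For $q\ge4$ we use $P+A_qD\le13z^3/8$. We obtain the following bounds.

| Range | $(u,k)$ | Upper bound on $F$ |
|---|---|---|
| $\rho/q\le z\le0.3$ | $(1.16z,\,1)$ | $z(1+\ln(1.16z))$ |
| $q\ge4$, $\;0.3\le z\le2/3$ | $(1/2,\,2)$ | $(2-3z)\ln2-1+3.25z^3$ |
| $q=3$, $\;0.3\le z\le0.6$ | $(1/2,\,2)$ | $(2-3z)\ln2-1+2.32z^2$ |
| $q=3$, $\;0.6\le z\le0.82$ | $(0.9,\,2.6)$ | $z\ln0.9+2(1-z)\ln2.6-\frac{16}{13}+1.44z^2$ |

The first bound is negative because $0.348<1/e$. The other three are convex and lie below $-0.004$ at both ends of their ranges. Summing over the tables $(n_{ab})$ finishes the proof. ∎

## 5 Locating the disappearance

We prove the first half of (B). Its hypotheses give $\eta s\to0$ and, by (4), $s^{-\gamma}T\ge N^c$.

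Let $X$ count the traces of balanced thin solutions for which $S$ contains no double link and no node has more than $\ln^2N$ links into $S$. These traces give solutions of the simple graph. We obtain $X$ by weighting each such thin solution by $2^{-K}$. Under planting, the condition on the number of links fails with probability smaller than any power of $N$. Thus (1) gives $\mathbb EX\asymp s^{-\gamma}T$.

We split $\mathbb EX^2$ into cases.

- If $i=0$, the two sets of pointers in the proof of Lemma 2 are independent and uniform. These pairs contribute at most $(1+o(1))(\mathbb EX)^2$.
- If $1\le i\le\ln^2N$, the same is true of the pointers of nodes outside $I$. Counting only cycles that avoid $I$ multiplies the bound of Lemma 2 by $Cs^{-2\gamma}$. The total is $o((\mathbb EX)^2)$.
- If $\ln^2N<i<\rho s$, or if $i\ge\rho s$ and $|J|>\ln^2N$, Lemmas 2 and 3 make the contribution negligible.

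There remain the pairs with $|J|\le\ln^2N$, for which we must remove the factor $N^C$ from Lemma 3. Put $U=S\setminus J$. At most $\ln^4N$ nodes of $U$ are linked to $J$, and we call them boundary nodes. Condition on everything except the endpoints of the first pointers that go from $U$ to $U$.

Fix two colors. A node of $U$ is a *sink* if its first pointer for this pair of colors leaves $U$. A sink is *free* if its second pointer stays in $U$. Within $U$, the Kempe component of a sink is a tree. Following second pointers from a free sink, we never backtrack, so we leave this tree at another boundary node. The first pointers lead from that boundary node to the sink.

Paths to different sinks are disjoint, and we expose them one after another. Each takes $O(\sqrt s)$ steps on average before repeating a node, and each step hits a given sink with probability $O(1/s)$. The probability that $\ell\ge1$ given sinks can all be free is therefore at most
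$$(C\ln^4N/\sqrt s)^\ell\le s^{-1/4}s^{-\ell/5}.$$
If $\ell=0$, the weight $2^{-K}$ supplies the factor $Cs^{-1/4}$, by the remark after (1). Over all pairs of colors we gain $Cs^{-\gamma}$, and a further $s^{-1/5}$ for each free sink.

Now repeat the count of Lemma 3 with two changes. When both pointers of a node of $U$ to some color stay in $U$, record the second as aligned. Record the second pointer of a free sink as a fourth kind, of weight $s^{-1/5}$.

The fourth kind requires a first pointer into $J$, so it changes the weight of a node by $O(s^{-1/5}|J|/s)$. The bound (7) is now used only for links meeting $J$, so all $R$ are $O(\ln^2N)$. Given $\sigma$, there are only $(\ln N)^C$ tables. Hence these pairs contribute at most $(\ln N)^Cs^{-\gamma}T=o((\mathbb EX)^2)$.

Chebyshev's inequality gives $X>0$ whp, and (B) is proved. ∎

## 6 Constructing exact solutions at fixed $\alpha$

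At fixed $d$ we must first remove the fluctuations of the degrees. We take $\lfloor\alpha N\rfloor$ independent uniform oriented links. This graph is simple with probability bounded away from zero, so it suffices to prove the lower bound of (A) for it.

Fix a small $\epsilon>0$. Constants may now depend on $\epsilon$, except those written $C_q$. In estimates of local quantities and exponential rates, $o(1)$ refers to $d\to\infty$, taken after $N\to\infty$.

### 6.1 Preparing the graph

Let $B_1$ consist of the nodes with $|\deg-d|>d^{0.6}$ and their neighbors. Enlarge it to $B$ by repeatedly adding any node with two links into the current set.

By Poisson tail estimates, whp $B_1$ has positive density at most $e^{-d^{0.1}}$, and its average degree is at least $d/4$. A union bound shows that whp every set of $4|B_1|$ nodes spans fewer than $6|B_1|$ links. Hence $|B|<4|B_1|$, and the number $M_0$ of links leaving $B$ satisfies $|B_1|\le M_0\le2d|B|$.

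Nodes outside $B$ are *good*, and each has at most one link to $B$. Round $(\deg v-d)/\sqrt d$ to the nearest point $z$ of $\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$, and give the good node $v$ the class $u=rz/\sqrt d$. A link between good nodes has as its *type* the ordered pair of their classes. A link leaving $B$ has type $0$. Whp each type $t\ne0$ has $M_t\asymp Nd$ links.

Reveal $B$, the links inside $B$, and the type and side of all other half-links. Rematching half-links within a type changes neither the degrees nor $B$. The rest of the graph is therefore given by independent uniform bijections between the two sides of each type.

We label each link by $0$, or by one color sent in one direction. Define a law $\pi_t$ on labels as follows. Each color is sent from class $u$ to class $u'$ with probability
$$a(u,u')=\eta(1+u)(1-ru'/d).$$
On type $0$ each color is sent into $B$ with probability $2\eta$, and nothing is sent back. We round these probabilities by $O(1/N)$ so that $M_t\pi_t$ is integral.

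At a node, let $x=(x_h)$ be the incoming messages and $|x|$ the number of non-white ones. Let $W$ be the set of $x$ with at most $q-2$ colors. Let $F_c$ be the set of $x$ with $|x|=r$ that contain every color except $c$. The *admissible* labelings of the half-links at a node are these:

- $x\in W$ and nothing is sent, except that a good node may send a dummy color into $B$;
- the node is good, $x\in F_c$, and $c$ is sent on all its other half-links.

If admissible labelings agree across all links, erasing the dummy colors gives a thin solution. At most $(q+1)^{M_0}=e^{o(\lambda s)}$ labelings give the same solution.

### 6.2 Choosing the local laws

Let $P=\bigotimes_hP_h$ be the product law on $x$ whose marginals are prescribed by the $\pi_t$. Write $H$ for entropy and $\psi(t)=t\ln t-t+1$.

**Lemma 4.** *Each node has a positive law $\nu_v$ on its admissible labelings, with marginal $\pi_t$ on every half-link of type $t$. Under $\nu_v$, the vector $x$ has law $\omega P$ with $|\omega(x)-1|\le C\min(1,\eta\lambda^{-|x|})$. Moreover, whp*
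$$\mathcal S:=\sum_vH(\nu_v)-\sum_tM_tH(\pi_t)\ge(1-C_q\epsilon^2-o(1))N\Sigma_0 .$$

*Proof.* Let a good node of class $u$ have $k$ half-links to good nodes, whose classes $u_h$ have average $\bar u$. We look for a color-symmetric law. Put $\xi=\nu_v(F_c)$ and $f_h=\nu_v(F_c,\,x_h\ne0)$. We need $\xi-f_h=a(u,u_h)$ and $\sum f_h=r\xi$. These equations give
$$\xi=\frac{\sum_ha(u,u_h)}{k-r},\qquad f_h=\frac{r\eta}k\big(1+u+u_h-\bar u+O(d^{-0.9})\big).$$
The corresponding probability under $P$ is
$$f_h^0=\frac{r\eta}k\big(1+r(k-d)/d+u_h+(r-1)\bar u+O(\lambda+d^{-0.8})\big).$$
Thus $e_v=\max_h|f_h/f_h^0-1|$ satisfies
$$e_v\le|u-r(k-d)/d|+r|\bar u|+O(\lambda+d^{-0.8}).$$
In the local limit the degrees of the neighbors are independent. They are asymptotically normal and the grid is symmetric, so $\bar u^2$ has average $o(1/d)$. The average of $e_v^2$ is therefore at most $C_q\epsilon^2/d+o(\lambda)\le(C_q\epsilon^2+o(1))\lambda$.

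On $\bigcup F_c$ take $\omega(x)=1+\sum_{h:x_h\ne0}\beta_h$. The required equations read $(\mathsf I+(r-1)\mathsf M)\beta=(f_h/f_h^0-1)_h$, where $\mathsf M$ is a stochastic matrix whose rows are within $o(1)$ of uniform in $\ell^1$. They have a solution with $\|\beta\|_\infty\le3e_v$.

Put $\omega=0$ on inadmissible $x$, and $\omega=1$ on $W\cap\{|x|\ge2\}$. Choose $\omega$ on $|x|=1$ to restore the incoming marginals, and at $x=0$ to restore the total mass. These two corrections are $O(\lambda^r+e_v\lambda^{r-1})$ and $O(\lambda^{r+1}+e_v\lambda^r)$. If there is a link to $B$ and $x\in W$, send each dummy color with probability $(2\eta-\xi)/(1-q\xi)$. At nodes of $B$, put $\omega=0$ outside $W$ and make the same two corrections, with $e_v$ replaced by $1$.

We have $H(\nu_v)\ge\sum_hH(P_h)-\mathbb E_P\psi(\omega)$. For $t\ne0$, the entropy $H(\pi_t)$ is the sum of the entropies of the two messages minus their mutual information. The two messages are never both colored, so this information is at least $(1-o(1))q^2\eta^2$. Hence
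$$\mathcal S\ge(q^2/2-o(1))N\lambda^q-\sum_v\mathbb E_P\psi(\omega).$$
At a good node the inadmissible $x$ have probability $(1+\binom q2+o(1))\lambda^q$, and $\psi(0)=1$. Since $\psi(\omega)\le(\omega-1)^2$, the admissible $x$ contribute at most $C_q\eta e_v^2+o(\lambda^q)$. The nodes of $B$ are negligible. Finally $q^2/2-1-\binom q2=q/2-1$. ∎

### 6.3 Comparing two labelings

Take two independent labelings with law $\nu=\bigotimes\nu_v$. Let $m_t$ be a coupling of $\pi_t$ with itself, and put $\Delta_t=m_t-\pi_t\otimes\pi_t$. A pair of non-zero labels is *parallel* or *opposite* according to the two directions.

Over the types $t\ne0$, let $\delta$ be the largest $|\Delta|$ on parallel pairs and $\delta_\times$ the largest on opposite pairs. Let $\delta_0$ be the largest $|\Delta_0|$ on non-zero pairs, so that $\delta_0\le C\eta$.

**Lemma 5.** *Suppose $\delta\le C\lambda\eta$ and $\delta_\times\le C\eta^2$. For some $c_d>0$, the probability that the pairs of labels have empirical law $m_t$ on both sides of every type is at most*
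$$\exp\Big\{-\sum_tM_t\,\mathrm{KL}(m_t\,\|\,\pi_t\otimes\pi_t)-c_dN\|\Delta\|^2\Big\}.$$

*Proof.* Put $L(y)=y^2/(\eta^2+|y|)$ and
$$G=NL(\delta)+M_0L(\delta_0)+NdL(\delta_\times).$$
Treating $\delta\ge\eta^2$ and $\delta<\eta^2$ separately, we find
$$Nd\,(\delta^2+\delta_\times^2/\eta+\delta\delta_\times/\eta)\le C\sqrt\lambda\,G.\tag9$$

We apply Markov's inequality to a product of node factors. Let $m_h$ be the law of the incoming pair $(x_h,x'_h)$ under $m$. The factor at a node is
$$e^{Y_1+Y_2}\prod_h\frac{m_h(x_h,x_h')}{P_h(x_h)P_h(x'_h)},$$
where $Y_1$ and $Y_2$ are sums over its half-links, defined as follows.

- An outgoing parallel pair with deviation $\Delta$ adds $(\kappa/d)\Delta/(\eta^2+|\Delta|)$ to $Y_1$. On type $0$ we use $\kappa$ in place of $\kappa/d$. The constant $\kappa$ will be small.
- An opposite pair adds $\frac34\theta$ to $Y_2$, where $\theta=\ln\max(\tau,0.01)$ and $\tau=m/(\pi\otimes\pi)$ at that pair. Note that $|\theta|\le C\delta_\times/\eta^2\le C$.

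Let $R_z=\bigotimes_h\big((1-z)P_h\otimes P_h+zm_h\big)$ for complex $z$. Let $Q=(\omega\otimes\omega)R_1$, with dummy colors added as before. Put $\varphi(y)=e^y-1-y$. By convexity, the logarithm of the mean of the node factor is at most
$$Q(1)-1+Q(Y_1+Y_2)+\tfrac14Q(\varphi(4Y_1))+\tfrac34Q(\varphi(\tfrac43Y_2)).\tag{10}$$

*The basic estimate.* At a good node, for $|z|\le C\lambda\eta/\delta$,
$$\sum_{x,x'}|R_z(x,x')|\,\lambda^{-|x|-|x'|}\le(1+C/d)^{2d}\le C.\tag{11}$$
Call $f$ *small* if $|f(x)|\le C\eta\lambda^{-|x|}$. For small $f,f'$ we get $|R_z(f\otimes f')|\le C\eta^2$ on this disc. The Schwarz lemma then gives
$$|R_1(f\otimes f')-P(f)P(f')|\le C\delta/d.\tag{12}$$
If $f'$ vanishes unless one given coordinate is non-zero, both bounds gain a factor $C/d$.

*Total mass.* We have $Q(1)-1=R_1((\omega-1)\otimes(\omega-1))$, and $\omega-1$ is small. Since $\omega P$ and $P$ have the same marginals, the corresponding polynomial in $z$ has a double zero at the origin. Thus $|Q(1)-1|\le C\delta^2/\lambda^2\le CL(\delta)/d$. At a node of $B$ with $k$ half-links, the same argument on $|z|\le1/(k\delta_0)$, with $\omega$ bounded, gives $Ck^2\delta_0^2\le C\lambda kL(\delta_0)$. The sum over all nodes is $o(G)$.

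*Parallel pairs.* The product of $\omega$ and the conditional probability of sending a color is small. By (12), each outgoing parallel pair has its product probability under $Q$, up to $C\delta/d$. The resulting errors in $Q(Y_1)$ total $O(G/d)$. Also $Q(Y_1\ne0)\le C\eta^2$. So the net gain from $Y_1$ in Markov's inequality is at least
$$(c\kappa-C\kappa^2)(NL(\delta)+M_0L(\delta_0))-o(G).$$

*Opposite pairs.* Consider the event that the first copy sends $c$ on $h$ and $x'_h=c'$. Split $\omega(x')=1+(\omega(x')-1)$. The first part differs from the product probability by $O(\eta\delta)$, because it depends on $m$ only through $m_h$. The second part is $O(\delta/d^2)=O(\eta\delta)$, by the refinement of (12). By (9), these errors total $o(G)$.

Two opposite pairs at one node require $r$ incoming colors in one copy and at least two non-white incoming messages in the other. By (11), this has $Q$-mass $O(\eta\lambda^2)$, even with a weight $e^{C(|x|+|x'|)}$. We may thus replace $\varphi(\frac43Y_2)$ by the sum of the individual $\varphi(\theta)$, with total error $O(\lambda G)$.

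Each link has two ends, and $\theta\tau-e^\theta+1\ge0.9\,\psi(\tau)$. The net gain from $Y_2$ is therefore at least $1.35\,\Psi-o(G)$, where
$$\Psi=\sum_tM_t\sum_{\text{opposite pairs}}(\pi_t\otimes\pi_t)\,\psi(\tau)\asymp NdL(\delta_\times).$$

*The links.* The ratios $m_h/(P_h\otimes P_h)$ give the gain $\sum_tM_t\mathcal I_t$. Here $\mathcal I_t$ is the sum, over the two directions, of the mutual information between the two copies of the message. For $t=0$ this is exactly $\mathrm{KL}(m_0\|\pi_0\otimes\pi_0)$.

For $t\ne0$, write both $\mathrm{KL}$ and $\mathcal I_t$ as sums of non-negative terms $b\,\psi(1+y/b)$, with $b$ a product probability and $y$ its deviation. The parallel terms agree. The opposite terms of $\mathrm{KL}$ give $\Psi$. In a term with one zero label, $b\asymp\eta$ changes by $O(\eta^2)$, and $y=O(\delta)$ changes by $O(\delta_\times)$. The term with two zero labels is $O((\delta+\delta_\times)^2)$. By (9),
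$$\sum_tM_t\,\mathrm{KL}(m_t\|\pi_t\otimes\pi_t)\le\sum_tM_t\mathcal I_t+\Psi+o(G).$$
Choose $\kappa$ small and then $d$ large. The total gain exceeds the left side by $cG\ge c_dN\|\Delta\|^2$. ∎

### 6.4 Computing the second moment

Now $d$ is fixed, and there are finitely many kinds of nodes, a kind being a list of types and sides of half-links. Along a subsequence we may assume that their frequencies converge.

We use the lattice local limit theorem for the counts of non-zero labels, or pairs of labels, on all sides of all types. Its hypothesis is that the kinds of positive frequency generate the full integer lattice. To check it, note that the zero labeling is admissible. A single incoming color, or a single dummy color, gives a unit vector. For an outgoing color, subtract the labelings of two colored nodes of the same class whose kinds differ by one half-link. Typical such kinds have frequency at least $d^{-C}$, and so survive the removal of $B$. The same constructions, in one or both copies, give the pairs with a zero label and the parallel pairs. For an opposite pair, add one incoming color in one copy at a node colored in the other.

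Let $\Omega$ be the set of labelings $\mathbf x$ that have counts $M_t\pi_t$ on both sides of every type and satisfy $|\ln\nu(\mathbf x)+\sum_vH(\nu_v)|\le N^{2/3}$. Then $\nu(\Omega)$ is at least a negative power of $N$, and by Hoeffding's inequality the last condition removes negligible mass. Define
$$\mathcal Z=\sum_{\mathbf x\in\Omega}\nu(\mathbf x)\,\mathbf 1[\mathbf x\text{ agrees across all links}].$$
We have $\mathbb E\mathcal Z=\nu(\Omega)\prod_t\binom{M_t}{M_t\pi_t}^{-1}$. Each consistent labeling therefore contributes $e^{-\mathcal S+o(N)}$ to $\mathcal Z/\mathbb E\mathcal Z$. Its trace is balanced, as one sees by counting outgoing messages.

Call a pair of consistent labelings *correlated* if $i>\lambda s$, or if more than $C_1\lambda s$ links join $S\setminus S'$ to $S'\setminus S$. Apply (4), Lemmas 2 and 3, and $N\Sigma_0\ge\lambda s/2$. By Markov's inequality, whp the conditional expected number of correlated pairs is at most $\exp(2N\Sigma_0-\lambda s/3)$. For small $\epsilon$, Lemma 4 shows that their contribution to $\mathbb E\mathcal Z^2/(\mathbb E\mathcal Z)^2$ is exponentially small.

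Every other pair has at most $2d\lambda s$ parallel links and $(C_1+2r)\lambda s$ opposite links, so Lemma 5 applies. A given $m$ contributes
$$\frac{(\nu\otimes\nu)(m\text{ on both sides}\mid\Omega\times\Omega)}{\prod_t\binom{M_t}{M_tm_t}\big/\binom{M_t}{M_t\pi_t}^2}.\tag{13}$$
By Lemma 5 and Stirling's formula, this is at most a power of $N$ times $e^{-c_dN\|\Delta\|^2}$. For small $\Delta$, apply the local limit bound to the tilted product law in the proof of Lemma 5. The power of $N$ then becomes $O(N^{-n/2})$, where $n$ is the dimension of the space of $\Delta$. We may therefore sum (13) by dominated convergence.

Let $\mathbf e_h$ be the vector of values, at the label of $h$, of an orthonormal basis of the mean-zero functions for $\pi_t$. Put $\mathsf C_{hh'}=\mathbb E_{\nu_v}\mathbf e_h\mathbf e_{h'}^{\top}$. On each side of each type use the coordinates $M_t^{-1/2}\sum_h\mathbf e_h\otimes\mathbf e'_h$. Because the marginals are exact, these coordinates are centered and uncorrelated with the counts in either copy. Their limiting covariance is $\mathsf I+\mathsf T$, where the blocks of $\mathsf T$ are the limits of
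$$(M_tM_{t'})^{-1/2}\sum_v\sum_{h\ne h'}\mathsf C_{hh'}\otimes\mathsf C_{hh'},$$
with $h,h'$ ranging over the half-links at $v$ of the given types and sides.

Let $\mathsf W$ exchange the two sides, and let $\phi_\Gamma$ be the centered Gaussian density with covariance $\Gamma$. We obtain
$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\to\int_{\mathbb R^n}\frac{\phi_{\mathsf I+\mathsf T}(y,y)}{\phi_{\mathsf I}(y)}\,dy=\det(\mathsf I-\mathsf W\mathsf T)^{-1/2}.\tag{14}$$
The last step is the determinant identity $\det\Gamma\,\det(\mathsf E^\top\Gamma^{-1}\mathsf E-\mathsf I)=(-1)^n\det(\Gamma-\mathsf E\mathsf E^\top)$, with $\mathsf Ey=(y,y)$ and $\mathsf E\mathsf E^\top=\mathsf I+\mathsf W$.

### 6.5 Accounting for the short cycles

We use the following form of [18, Theorem 1]. Suppose that:

- counts $X_\ell$ converge jointly to independent Poisson variables of means $\mu_\ell>0$;
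- under the law biased by $\mathcal Z$, their joint factorial moments converge to those of independent Poisson variables of means $\mu_\ell(1+\chi_\ell)$, with all $\chi_\ell>-1$;
- $\mathbb E\mathcal Z^2/(\mathbb E\mathcal Z)^2\to\exp\sum_\ell\mu_\ell\chi_\ell^2<\infty$.

Then $\mathcal Z/\mathbb E\mathcal Z$ converges in law to an almost surely positive variable.

Classify the cycles formed by the matched links according to the kinds of their nodes and the half-links they use. The first hypothesis is the usual cycle count for random matchings.

Under the biased law, we draw a labeling from $\nu(\cdot\mid\Omega)$ and match equal labels uniformly. By Hoeffding's inequality, the labelings within each kind have limiting frequencies $\nu_v$. The same count of disjoint cycles then gives the second hypothesis, with
$$1+\chi=\operatorname{tr}\prod\mathsf K_{hh'}=1+\operatorname{tr}\prod\mathsf C_{hh'}.$$
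The products run around the cycle, and $\mathsf K_{hh'}$ is the conditional law of the exit label given the entry label. The zero labeling shows that $\chi>-1$. Summing over the cycles of length $k$, each of which has $2k$ choices of root and direction, gives
$$\sum\mu\chi^2=\operatorname{tr}(\mathsf W\mathsf T)^k/2k.\tag{15}$$

It remains to check that the sum over $k$ converges. Passing to the quotient by constant functions, $\chi$ is the trace of the product of the matrices $\mathsf K(a,b)-\mathsf K(0,b)$ on non-zero labels. By Lemma 4, an entry is $O(1)$ if both labels leave the node, $O(\eta)$ if both enter it, and $O(1/d)$ otherwise. Around a cycle the first two cases occur equally often. Since $1/d\le\sqrt\eta$, we get $|\chi|\le(C\sqrt\eta)^k$.

The means $\mu$ for length $k$ sum to at most $(Cd)^k$, so (15) is at most $(C\lambda)^k$. The series converges geometrically, and its exponential equals (14).

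The theorem applies. Whp $\mathcal Z\ge\mathbb E\mathcal Z/N$, so there are at least $e^{\mathcal S-o(N)}$ consistent labelings. Dividing by $(q+1)^{M_0}$ and using Lemma 4, with $\epsilon$ small, proves the lower bound of (A). ∎

## 7 Conclusions

On a random graph the local equilibrium equations keep non-trivial exact solutions far beyond the colorable phase. At large fixed degree all of them lie near the unstable root of $\eta=(d\eta)^{q-1}$, and their complexity is asymptotic to $(q/2-1)d^{-q/(q-2)}$. An exponential number of extremal directional whitenings is therefore not, by itself, evidence of clusters of colorings. In the range of Theorem (B), the solutions vanish when $e^{N\Sigma_0}$ no longer compensates a factor $s^{-1/4}$ for each pair of colors.

Our constant $d_0$ is not explicit, so we make no claim close to $\alpha_c$. We have not proved existence for degrees that tend to infinity but are $O(N^{(q-2)/(2q-2)})$, although we expect it. The solutions found here are mostly white, and they do not decide whether the quasi-solutions that [1] attaches to local minima of the energy can be made exact.
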